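# Sharpness Characterizes Robust Learnability of a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which assumptions on the examples allow a single neuron to be learned in polynomial time, under adversarial label noise, to $L_2^2$ loss $O(\mathrm{OPT})+\epsilon$. We answer this for every class of distributions closed under mixtures and linear contractions, and for a family of monotone Lipschitz activations containing all convex ones and all bounded ones. The answer is a scale-free error bound on the noise-free loss, which we call intrinsic sharpness. If it holds, SGD on a new surrogate loss achieves a constant factor. If it fails, every constant factor is NP-hard for proper learners (under non-uniform reductions) and hard for arbitrary learners under sparse LPN. For convex activations, the factor achieved by our algorithm on each such class is at most quadratic in that of the best efficient proper learner.

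## 1 Introduction

Let $\mathcal D$ be a distribution of labeled examples $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$, and let $\sigma$ be an activation such as $\mathrm{ReLU}(t)=\max\{0,t\}$. The task is to fit the neuron $\sigma(\mathbf w\cdot\mathbf x)$ to arbitrary labels, as measured by the loss
$$\mathcal L(\mathbf w)=\mathbf E_{(\mathbf x,y)\sim\mathcal D}\big[(\sigma(\mathbf w\cdot\mathbf x)-y)^2\big].$$

**Problem 1.1 (Robustly Learning a Single Neuron).** Fix $\sigma$ and a class $\mathcal G$ of distributions with finite fourth moments, on Euclidean spaces of any dimension. A learner receives $\epsilon,W,R>0$ and i.i.d. samples from $\mathcal D$, where $\mathcal D_{\mathbf x}\in\mathcal G$, $\mathbf E\|\mathbf x\|^4\le R^4$ and $\mathbf E y^2<\infty$. Let $\mathrm{OPT}=\min_{\|\mathbf w\|\le W}\mathcal L(\mathbf w)$. For $C\ge1$, the learner is *$C$-approximate* if, with probability at least $2/3$, its hypothesis has square loss at most $C\cdot\mathrm{OPT}+\epsilon$. It is *proper* if the hypothesis has the form $\sigma(\hat{\mathbf w}\cdot\mathbf x)$, and *efficient* if it runs in time $\mathrm{poly}(d,W,R,1/\epsilon)$.

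With no restriction on $\mathcal G$, every constant $C$ is intractable for the ReLU, both properly [MR18] and improperly [DKMR22]. Constant factors are attainable for log-concave marginals [DGKKS20] and for other well-behaved continuous marginals [DKTZ22].

Wang, Zarifis, Diakonikolas and Diakonikolas [WZDD23] asked which distributional assumptions permit a constant factor. They showed that a margin condition and polynomial tails suffice, because these make a convex surrogate loss *sharp*. Versions of their condition underlie later work on distribution shift [LKDD24, CLKD26].

These positive results give sufficient conditions, and the negative results construct particular hard distributions. They do not locate the boundary between the two. They also leave open whether sharpness is a feature of one proof technique or of the problem itself.

> *Is there a condition on the marginals that is both necessary and sufficient for efficient constant-factor learning?*

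We give such a condition for all classes with two natural closure properties. It is a form of sharpness, and one algorithm succeeds whenever it holds.

### 1.1 Overview of Results

Throughout, $\sigma$ is nondecreasing and $\alpha$-Lipschitz.

**Definition 1.2 (Closed Class).** A class $\mathcal G$ is *closed* if:

1. it contains every finite mixture of its members of a given dimension;
2. whenever it contains the law of $\mathbf x$, it contains the law of $\mathbf A\mathbf x$ for every (possibly rectangular) matrix $\mathbf A$ of operator norm at most $1$.

Thus an assumption is closed if it survives pooling data sources, and rotating, shrinking, dropping or zero-padding features. Examples include bounded support, any upper bound on the tails or moments of one-dimensional projections, zero mean, central symmetry, and all intersections of these.

For a marginal $P$, the *noise-free loss* of $\mathbf w$ with target $\mathbf u$ is
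$$\bar{\mathcal L}(\mathbf w;\mathbf u)=\mathbf E_{\mathbf x\sim P}\big[(\sigma(\mathbf w\cdot\mathbf x)-\sigma(\mathbf u\cdot\mathbf x))^2\big].$$

**Definition 1.3 (Intrinsic Sharpness).** For $\mu\in[0,1]$, the marginal $P$ is *$\mu$-sharp* for $\sigma$ if
$$\bar{\mathcal L}(\mathbf u+s\mathbf v;\mathbf u)\ \ge\ \mu s^2\,\bar{\mathcal L}(\mathbf u+\mathbf v;\mathbf u)\qquad\text{for all }\mathbf u,\mathbf v\text{ and all }s\ge1.$$
We write $\mu(\mathcal G)$ for the largest $\mu$ such that all members of $\mathcal G$ are $\mu$-sharp.

This is a quadratic error bound that refers to no fixed norm. For the ReLU it is equivalent, up to a factor of $2$ in $\mu$ (Proposition A.1), to
$$\bar{\mathcal L}(\mathbf u+\mathbf v;\mathbf u)\ge\mu\,\mathbf v^\top\mathbf M(\mathbf u)\mathbf v\quad\text{for all }\mathbf u,\mathbf v,\qquad\text{where }\mathbf M(\mathbf u)=\mathbf E\big[\mathbf x\mathbf x^\top\mathbb 1\{\mathbf u\cdot\mathbf x>0\}\big].\tag{1}$$
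A margin condition requires $\mathbf M(\mathbf u)$ to be well conditioned. Condition (1) allows it to be singular.

Our characterization covers bounded activations, such as the sigmoid, and *$A$-regular* activations (Definition 2.1). Every convex activation is $2$-regular, including the ReLU, leaky ReLU, ELU and softplus.

**Theorem 1.4 (Main Result).** *Let $\sigma$ be regular or bounded, let $\mathcal G$ be closed, and let $\mu=\mu(\mathcal G)$.*

*(a) If $\mu>0$, then Algorithm 1 is an efficient $O(1/\mu)$-approximate proper learner for $\mathcal G$. It knows neither $\mathcal G$ nor $\mu$.*

*(b) If $\mu=0$, then $\mathcal G$ has no efficient constant-factor proper learner unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Under the sparse LPN assumption, it has no efficient constant-factor learner of any kind.*

*(c) If $\mu>0$ and $\sigma$ is $A$-regular, then every efficient proper learner for $\mathcal G$ has factor $\Omega(1/(A\sqrt\mu))$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

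The implied constants are absolute. To our knowledge, this is the first necessary and sufficient condition on the marginals for Problem 1.1. Under the stated complexity assumptions, it has three consequences for closed classes.

- **One algorithm suffices.** For convex $\sigma$, if any efficient proper learner achieves factor $C$, then Algorithm 1 achieves $O(C^2)$.
- **Improper learning does not help.** Proper and improper learners achieve constant factors on exactly the same classes.
- **The margin condition is not the boundary.** Some sharp marginals violate it, and the convex surrogate of [DGKKS20, WZDD23] can have an unbounded factor on them (Proposition A.3).

### 1.2 Technical Contributions

**A surrogate for all sharp marginals.** Consider the ReLU and an example with label $y>0$ on which the neuron is inactive, so $t=\mathbf w\cdot\mathbf x<0$. The gradient of the square loss ignores this example. The convex surrogate pulls $t$ upward with force $y$, however negative $t$ is. Our surrogate uses a force of order $y^2/(y+|t|)$.

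For a general activation, the force is roughly the current loss divided by the distance that $t$ must move to reduce that loss by a constant factor. We show that an example can push in the wrong direction only if its label is noisy. Its push is then bounded by its noise plus the growth of $\sigma$ just behind $\mathbf w$, on the line through $\mathbf w$ and the optimum. Sharpness controls that growth.

**Without sharpness, the loss has plateaus.** A failure of quadratic growth need not obstruct optimization, since linear growth is compatible with convexity. We show that for regular activations it forces much more. After the target is moved slightly, the noise-free loss stays within a factor of $4$ along an arbitrarily long segment.

**Plateaus are gadgets.** On a plateau the loss acts like a zero-one loss. Mixing linear images of a single marginal with a plateau therefore encodes the problem of making most of a given list of linear forms vanish. We reduce to this problem from Smooth Label Cover, using the decoding of [GRSW12, BRS17]. For improper learners we combine plateaus with Daniely's low-degree representation of parities [Dan16].

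Classifying problems that are closed under simple operations follows the tradition of dichotomy theorems for constraint satisfaction [Sch78, TŽ16].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(r)$ for the ball of radius $r$, and $[t]_+=\max\{t,0\}$. Let $\rho(\mathbf u,\mathbf w)=\bar{\mathcal L}(\mathbf w;\mathbf u)^{1/2}$, which is a continuous pseudometric. On a fixed line $\mathbf u+t\mathbf v$, write
$$\rho[s,t]=\rho(\mathbf u+s\mathbf v,\mathbf u+t\mathbf v).$$
Since $\sigma$ is monotone, $\rho[s,t]$ does not decrease when the interval $[s,t]$ is enlarged. For $\mu>0$, $\mu$-sharpness says that $\rho[0,\tau]\le(\tau/\sqrt\mu)\,\rho[0,1]$ on every line and for every $\tau\in(0,1]$.

Algorithms read real numbers to polynomially many bits, improper hypotheses are circuits, and $\sigma$ is computable in polynomial time.

## 2 Landscape of the Noise-Free Loss

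### 2.1 Activations

**Definition 2.1 (Regular Activations).** For $A\ge1$, we call $\sigma$ *$A$-regular* if, for all $t\in\mathbb R$, $r>0$ and $\tau\in(0,1]$,
$$\sigma(t+\tau r)-\sigma(t-\tau r)\le A\tau\,\big(\sigma(t+r)-\sigma(t-r)\big).$$
It is *regular* if this holds for some $A$.

**Proposition 2.2.** *Every convex activation is $2$-regular. More generally, $\sigma$ is regular if $\mathbb R$ splits into finitely many intervals on each of which $\sigma$ is convex or concave, and $\liminf_{r\to\infty}(\sigma(r)-\sigma(-r))/r>0$.*

The proof is in Appendix C. In particular, Theorem 1.4 covers every monotone piecewise linear activation with finitely many pieces.

### 2.2 Sharpness and Plateaus

The algorithm uses sharpness only through the following lemma.

**Lemma 2.3.** *If $P$ is $\mu$-sharp with $\mu>0$, then on every line*
$$\rho[-\theta,0]\le(2\theta/\sqrt\mu)\,\rho[0,1]\qquad\text{for }0<\theta\le\sqrt\mu/2.$$

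*Proof.* Apply sharpness with target $\mathbf u-\theta\mathbf v$, direction $(1+\theta)\mathbf v$ and $\tau=\theta/(1+\theta)$. This gives
$$\rho[-\theta,0]\le(\theta/\sqrt\mu)\,\rho[-\theta,1]\le(\theta/\sqrt\mu)\big(\rho[-\theta,0]+\rho[0,1]\big).$$
Now rearrange. ∎

The lower bounds use the following notion.

**Definition 2.4 (Plateau).** $P$ has a *plateau of length $T\ge1$* if $0<\rho[0,T]\le2\rho[0,1]$ on some line.

**Lemma 2.5.** *Suppose $P$ is not $\mu$-sharp.*

*(i) If $\sigma$ is $A$-regular and $A\sqrt\mu\le1/2$, then $P$ has a plateau of length $1/(2A\sqrt\mu)$.*

*(ii) If $\sigma$ is bounded, then $P$ has plateaus of every length.*

*Proof.* (i) Take a line and $\tau\in(0,1]$ with $\rho[0,\tau]>(\tau/\sqrt\mu)\rho[0,1]$, and put $\delta=A\sqrt\mu$. Since $\rho[0,\tau]\le\rho[0,1]$, we have $\tau<\sqrt\mu\le\delta$. Apply regularity to each example, with $t=\mathbf u\cdot\mathbf x$ and $r=\delta|\mathbf v\cdot\mathbf x|$, to get
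$$\rho[0,\tau]\le\rho[-\tau,\tau]\le(A\tau/\delta)\,\rho[-\delta,\delta]=(\tau/\sqrt\mu)\,\rho[-\delta,\delta].$$
Hence $\rho[0,1]<\rho[-\delta,\delta]$, and so
$$0<\rho[-\delta,1]\le\rho[-\delta,0]+\rho[0,1]\le2\rho[-\delta,\delta].$$
Reparametrize the line so that $[-\delta,\delta]$ becomes $[0,1]$. Then $[-\delta,1]$ becomes an interval containing $[0,1/(2\delta)]$.

(ii) Since $\rho$ is not identically zero, $\rho(\mathbf 0,\mathbf v)>0$ for some $\mathbf v$. The function $t\mapsto\rho(\mathbf 0,t\mathbf v)$ is bounded and nondecreasing for $t\ge0$. Rescale $\mathbf v$ so that its value at $t=1$ is at least half its supremum. ∎

## 3 Efficient Constant-Factor Approximation

This section uses neither regularity nor closure.

### 3.1 The Landscape of the Surrogate Loss

For a label $y$, write $\ell(t)=(\sigma(t)-y)^2$. Define
$$g(t,y)=\operatorname{sign}(\sigma(t)-y)\,\sup_{z\ne t}\frac{[\ell(t)-2\ell(z)]_+}{|t-z|},\qquad\mathcal L_{\rm sur}(\mathbf w)=\mathbf E\Big[\int_0^{\mathbf w\cdot\mathbf x}g(t,y)\,dt\Big].$$
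The inequality $(a+b)^2\le2a^2+2b^2$ gives
$$[\ell(t)-2\ell(z)]_+\le\min\big\{\ell(t),\ 2(\sigma(t)-\sigma(z))^2\big\}.\tag{2}$$
Bounding this minimum by the geometric mean yields
$$g(t,y)^2\le2\alpha^2\ell(t).\tag{3}$$
The function $g$ is Lipschitz and efficiently computable (Appendix C). In particular, $\nabla\mathcal L_{\rm sur}(\mathbf w)=\mathbf E[g(\mathbf w\cdot\mathbf x,y)\mathbf x]$.

**Theorem 3.1 (Landscape of the Surrogate Loss).** *Let $\mathcal D_{\mathbf x}$ be $\mu$-sharp with $\mu>0$. For all $\mathbf w,\mathbf w^*$ and every weight $\chi=\chi(\mathbf x)\in[0,1]$,*
$$\mathbf E\big[\chi\,g(\mathbf w\cdot\mathbf x,y)\,(\mathbf w-\mathbf w^*)\cdot\mathbf x\big]\ \ge\ \mathbf E\big[\chi\,\ell(\mathbf w\cdot\mathbf x)\big]-\frac{\rho(\mathbf w,\mathbf w^*)^2}{8}-\frac{258}{\mu}\mathcal L(\mathbf w^*).\tag{4}$$
*Consequently, every first-order stationary point $\mathbf w$ of $\mathcal L_{\rm sur}$ on $\mathcal B(W)$ satisfies $\mathcal L(\mathbf w)\le(346/\mu)\,\mathrm{OPT}$.*

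The proof rests on an inequality for a single example.

**Lemma 3.2.** *For all $t,t^*,y\in\mathbb R$ and $\tau>0$,*
$$g(t,y)(t-t^*)\ge\ell(t)-\Big(2+\frac1\tau\Big)\ell(t^*)-2\Psi,\qquad\text{where }\Psi=\sup_{0<\theta\le\tau}\frac{\big(\sigma(t+\theta(t-t^*))-\sigma(t)\big)^2}{\theta}.$$

*Proof.* The claim is trivial if $t=t^*$, so assume $t\neq t^*$. If $(\sigma(t)-y)(t-t^*)\ge0$, the left side equals $|g(t,y)|\,|t-t^*|$. Taking $z=t^*$ in the supremum shows that this is at least $\ell(t)-2\ell(t^*)$.

Now suppose $(\sigma(t)-y)(t-t^*)<0$. By monotonicity, $\ell(z)\ge\ell(t)$ for every $z$ on the same side of $t$ as $t^*$. In particular $\ell(t^*)\ge\ell(t)$, and only the points $z_\theta=t+\theta(t-t^*)$ with $\theta>0$ contribute to $g$. Use the first bound in (2) for $\theta>\tau$ and the second for $\theta\le\tau$. This gives
$$|g(t,y)|\,|t-t^*|=\sup_{\theta>0}\frac{[\ell(t)-2\ell(z_\theta)]_+}{\theta}\le\frac{\ell(t^*)}{\tau}+2\Psi.$$
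Since $\ell(t)-2\ell(t^*)\le0$, the claim follows. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $t=\mathbf w\cdot\mathbf x$, $t^*=\mathbf w^*\cdot\mathbf x$ and $\tau=\mu/256$. Consider the line with $\mathbf u=\mathbf w$ and $\mathbf v=\mathbf w^*-\mathbf w$, and let $\theta_j=2^{-j}\tau$. The numerator in $\Psi$ is nondecreasing in $\theta$. Splitting $(0,\tau]$ into the intervals $(\theta_{j+1},\theta_j]$ and applying Lemma 2.3, we get
$$\mathbf E\,\Psi\le\sum_{j\ge0}\frac{2\rho[-\theta_j,0]^2}{\theta_j}\le\frac{8\rho[0,1]^2}{\mu}\sum_{j\ge0}\theta_j=\frac{\rho(\mathbf w,\mathbf w^*)^2}{16}.$$
Multiplying the inequality of Lemma 3.2 by $\chi$ and taking expectations proves (4).

Next take $\chi\equiv1$ and use $\rho(\mathbf w,\mathbf w^*)^2\le2\mathcal L(\mathbf w)+2\mathcal L(\mathbf w^*)$. Then
$$\nabla\mathcal L_{\rm sur}(\mathbf w)\cdot(\mathbf w-\mathbf w^*)\ge\tfrac34\mathcal L(\mathbf w)-(259/\mu)\mathcal L(\mathbf w^*).$$
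If $\mathbf w$ is stationary on $\mathcal B(W)$ and $\mathbf w^*\in\mathcal B(W)$ attains $\mathrm{OPT}$, the left side is at most $0$. ∎

### 3.2 Rates for $L_2^2$ Loss Minimization

> **Algorithm 1: SGD on the Surrogate Loss**
>
> 1. Set $B=10\alpha WR^2/\sqrt\epsilon$, $\ \eta=1/(2\alpha^2B^2)$, $\ N=\lceil100\alpha^2B^2W^2/\epsilon\rceil$ and $\mathbf w^{(0)}=\mathbf 0$.
> 2. For $j=0,\dots,N-1$, draw $(\mathbf x,y)\sim\mathcal D$ and let $\mathbf w^{(j+1)}$ be the projection onto $\mathcal B(W)$ of
> $$\mathbf w^{(j)}-\eta\,\mathbb 1\{\|\mathbf x\|\le B\}\,g(\mathbf w^{(j)}\cdot\mathbf x,y)\,\mathbf x.$$
> 3. Output $\hat{\mathbf w}=\mathbf w^{(J)}$ for $J$ uniform in $\{0,\dots,N-1\}$.

**Theorem 3.3 (Main Algorithmic Result).** *Let $\mathcal D_{\mathbf x}$ be $\mu$-sharp with $\mu>0$. Algorithm 1 uses $O(1+(\alpha WR)^4/\epsilon^2)$ samples, and with probability at least $2/3$ its output satisfies $\mathcal L(\hat{\mathbf w})\le O(1/\mu)\,\mathrm{OPT}+\epsilon$.*

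*Proof.* Let $\mathbf w^*\in\mathcal B(W)$ attain $\mathrm{OPT}$, let $\chi=\mathbb 1\{\|\mathbf x\|\le B\}$, and let $\rho_j=\rho(\mathbf w^{(j)},\mathbf w^*)$. Condition on $\mathbf w=\mathbf w^{(j)}$.

By (3), the squared length of the step is at most $\eta\chi\,\ell(\mathbf w\cdot\mathbf x)$. Projection does not increase the distance to $\mathbf w^*$, so (4) gives
$$\mathbf E\|\mathbf w^{(j+1)}-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*\|^2-\eta\Big(\mathbf E[\chi\,\ell(\mathbf w\cdot\mathbf x)]-\frac{\rho_j^2}{4}-\frac{516}{\mu}\mathrm{OPT}\Big).$$

Let $\Delta=\sigma(\mathbf w\cdot\mathbf x)-\sigma(\mathbf w^*\cdot\mathbf x)$. Then $\ell(\mathbf w\cdot\mathbf x)\ge\Delta^2/2-\ell(\mathbf w^*\cdot\mathbf x)$. Also $|\Delta|\le2\alpha W\|\mathbf x\|$, so $\mathbf E[(1-\chi)\Delta^2]\le4\alpha^2W^2R^4/B^2=\epsilon/25$. Therefore
$$\mathbf E[\chi\,\ell(\mathbf w\cdot\mathbf x)]\ge\rho_j^2/2-\epsilon/50-\mathrm{OPT}.$$

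Summing over $j$, we obtain
$$\frac14\mathbf E\rho_J^2\le\frac{W^2}{\eta N}+\frac\epsilon{50}+\frac{517}\mu\mathrm{OPT}\le\frac\epsilon{25}+\frac{517}\mu\mathrm{OPT}.$$
By Markov's inequality, $\rho_J^2\le12\epsilon/25+O(\mathrm{OPT}/\mu)$ with probability at least $2/3$. Finally, $\mathcal L(\hat{\mathbf w})\le2\rho_J^2+2\,\mathrm{OPT}$. ∎

## 4 Sharpness Is Necessary

Each reduction below fixes one $P\in\mathcal G$, independent of the input size, and mixes images of $P$ under linear maps of norm at most a constant $\Lambda$. Dividing the examples by $\Lambda$ and multiplying the weights and $W$ by $\Lambda$ changes no loss. After this rescaling, which we leave implicit, the marginal lies in $\mathcal G$.

The reductions draw samples from $P$, which need not be samplable. Appendix C replaces these samples by polynomial advice. This is why our complexity assumptions are non-uniform.

### 4.1 Proper Learners

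**Theorem 4.1.** *Let $\sigma$ be any nondecreasing Lipschitz activation and let $\mathcal G$ be closed. Suppose that, for some $P\in\mathcal G$, some line and some $T\ge1$,*
$$0<\rho[0,T]^2\le(T/K)\,\rho[0,1]^2.$$
*Then $\mathcal G$ has no efficient proper learner with factor $C\le K/30000$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

A plateau of length $T$ gives $K=T/4$. We reduce from the following problem, whose hardness is proved in Appendix C.

**Lemma 4.2.** *Fix an integer $T'\ge8$. An instance consists of a vector $\mathbf z_0\in\mathbb Q^d$ and an explicitly listed distribution of vectors $\mathbf z\in\mathbb Q^d$, all of norm $O_{T'}(1)$. Call $\mathbf w$ feasible if $\mathbf z_0\cdot\mathbf w\ge1/2$ and $\Pr[|\mathbf z\cdot\mathbf w|\ge1]<1/100$. It is NP-hard to distinguish the following cases.*

- *YES: some $\mathbf w^*\in\mathcal B(\sqrt d)$ has $\mathbf z_0\cdot\mathbf w^*=1$, $\Pr[\mathbf z\cdot\mathbf w^*=T']=4/T'$, and $\mathbf z\cdot\mathbf w^*=0$ otherwise.*
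- *NO: no $\mathbf w$ is feasible.*

*Proof of Theorem 4.1.* Since $C\ge1$, we may assume $K\ge30000$. The hypothesis implies $T\ge K$. Put $T'=\lfloor T\rfloor-1\ge T/2$ and $\rho_1=\rho[0,1]$, and let the line be $\mathbf u+t\mathbf v$.

*A two-sided gadget.* By continuity there is $m\in(0,1)$ with $\rho[0,m]=\rho[m,1]$. By the triangle inequality, both are at least $\rho_1/2$. With $\mathbf u'=\mathbf u+m\mathbf v$, monotonicity gives
$$\rho(\mathbf u',\mathbf u'+s\mathbf v)\ge\rho_1/2\ \text{ for }|s|\ge1,\qquad\rho(\mathbf u',\mathbf u'+T'\mathbf v)^2\le(T/K)\rho_1^2.\tag{5}$$
Since $\sigma$ is Lipschitz, there is $\omega\in(0,1/2]$ such that
$$\rho(a\mathbf u'+s\mathbf v,\ \mathbf u'+s\mathbf v)\le\rho_1/4\qquad\text{whenever }|a-1|\le\omega\text{ and }s\in\mathbb R.\tag{6}$$

*A gadget that fixes the scale.* Choose $\mathbf u_1$ with $\rho(\mathbf 0,\mathbf u_1)>0$. On $[0,1]$, the function $s\mapsto\mathbf E_P|\sigma(s\mathbf u_1\cdot\mathbf x)-\sigma(0)|$ is continuous, nondecreasing and nonconstant. It takes only countably many values more than once, so it takes some value at exactly one point $s_0\in(0,1)$.

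Put $\mathbf u_0=s_0\mathbf u_1$. Then $\rho(\mathbf u_0,a\mathbf u_0)>0$ for all $a\ne1$ close to $1$. By monotonicity, there is a rational $\delta\in(0,1/2]$ such that
$$\rho(\mathbf u_0,a\mathbf u_0)^2\ge2\delta\rho_1^2\qquad\text{whenever }|a-1|\ge\omega.\tag{7}$$

*The reduction.* Given an instance of Lemma 4.2, draw $\mathbf x'\sim P$ and $\mathbf z$ independently, and output
$$(\mathbf x,y)=\begin{cases}\big((\mathbf u_0\cdot\mathbf x')\,\mathbf z_0,\ \ \sigma(\mathbf u_0\cdot\mathbf x')\big)&\text{with probability }1-\delta,\\[2pt]\big((\mathbf u'\cdot\mathbf x')\,\mathbf z_0+(\mathbf v\cdot\mathbf x')\,\mathbf z,\ \ \sigma(\mathbf u'\cdot\mathbf x')\big)&\text{with probability }\delta.\end{cases}$$
The marginal is a finite mixture of linear images of $P$. Writing $a=\mathbf z_0\cdot\mathbf w$, we have
$$\mathcal L(\mathbf w)=(1-\delta)\,\rho(\mathbf u_0,a\mathbf u_0)^2+\delta\,\mathbf E_{\mathbf z}\,\rho\big(\mathbf u',\,a\mathbf u'+(\mathbf z\cdot\mathbf w)\mathbf v\big)^2.$$

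In the YES case, (5) gives $\mathcal L(\mathbf w^*)\le\delta(4/T')(T/K)\rho_1^2\le8\delta\rho_1^2/K$.

In either case, every $\mathbf w$ with $\mathcal L(\mathbf w)<\delta\rho_1^2/1600$ is feasible. Indeed, (7) forces $|a-1|<\omega$. Then by (5) and (6), the distance in the second term is at least $\rho_1/4$ whenever $|\mathbf z\cdot\mathbf w|\ge1$. This event must therefore have probability below $1/100$.

Run the learner with $W=\sqrt d$ and a constant $\epsilon\le\delta\rho_1^2/3750$, and accept if its output is feasible. Feasibility can be checked in polynomial time. In the YES case, with probability at least $2/3$ the output has loss at most $\delta\rho_1^2/1875$, and we accept. In the NO case we never accept. ∎

### 4.2 Improper Learners

A *$k$-sparse LPN sample* is a pair $(I,b)$, where $I$ is a uniformly random $k$-subset of $[n]$. In the *planted* case, all samples share a uniformly random secret $\mathbf s\in\{0,1\}^n$, and $b$ is $\sum_{i\in I}s_i \bmod 2$, flipped with probability $\nu$. In the *null* case, $b$ is an independent fair bit.

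**Assumption 4.3 (Sparse LPN).** For every constant $\nu\in(0,1/2)$ and every sufficiently large constant $k$, no polynomial-size circuit family distinguishes $n^{k/10}$ planted samples from $n^{k/10}$ null samples with advantage $1/3$ for all large $n$.

Assumptions of this type go back to [Ale03]. Known polynomial-time algorithms need about $n^{k/2}$ samples; see [BBTV24] for a discussion.

**Theorem 4.4.** *Let $\mathcal G$ be closed, and suppose that for every $T$ some member of $\mathcal G$ has a plateau of length $T$. Under Assumption 4.3, $\mathcal G$ has no efficient constant-factor learner.*

*Proof.* Suppose a learner has factor $C$, and its running time is a polynomial of degree $c$. Put $\nu=1/(800C)$ and let $k$ be a large constant. Let $r=\sqrt{k\ln(2/\nu)}$.

*A polynomial for parity.* Let $q$ be the polynomial of least degree with $q(j)=j\bmod2$ for all integers $j$ such that $|j-k/2|\le r+1$. Write $p(t)=q(t)^2=\sum_{j=0}^{D}c_jt^j$, where $D\le4r+4$. Choose $T\ge1$ so that $p$ maps $\{0,\dots,k\}$ into $[0,T]$.

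Let $\mathbf 1_I$ be the indicator vector of $I$, and define
$$\boldsymbol\psi(I)=(\mathbf 1_I^{\otimes j})_{j=0}^D,\qquad\mathbf a(\mathbf s)=(c_j\mathbf s^{\otimes j})_{j=0}^D.$$
Then $\boldsymbol\psi(I)\cdot\mathbf a(\mathbf s)=p(S)$, where $S=\sum_{i\in I}s_i$.

*The reduction.* Take $P\in\mathcal G$ with a plateau of length $T$ on the line $\mathbf u+t\mathbf v$, and put $\rho_1=\rho[0,1]$. For each sample $(I,b)$, draw $\mathbf x'\sim P$ and output
$$\mathbf x=\big(\mathbf u\cdot\mathbf x',\ (\mathbf v\cdot\mathbf x')\,\boldsymbol\psi(I)\big),\qquad y=\sigma\big((\mathbf u+b\mathbf v)\cdot\mathbf x'\big).$$
The marginal is a finite mixture of linear images of $P$, in dimension $O(n^D)$.

Run the learner with a constant $\epsilon\le\rho_1^2/100$, and with $W=O(n^{D})$ large enough that $(1,\mathbf a(\mathbf s))\in\mathcal B(W)$ for all $\mathbf s$. Since $R$ is constant, the learner uses $n^{O(cD)}$ samples. As $D=O_\nu(\sqrt k)$ and $c$ does not depend on $k$, this is less than $n^{k/10}/2$ for large $k$ and $n$. Call the output $h$.

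*Planted case.* With probability $1-o(1)$ over $\mathbf s$, we have $|\mathbf E_IS-k/2|\le1$. For such $\mathbf s$, Hoeffding's inequality for sampling without replacement gives $\Pr[|S-k/2|>r+1]\le\nu$. Hence $\Pr[p(S)\ne b]\le2\nu$.

The vector $\mathbf w^*=(1,\mathbf a(\mathbf s))$ satisfies $\mathbf w^*\cdot\mathbf x=(\mathbf u+p(S)\mathbf v)\cdot\mathbf x'$. Both $b$ and $p(S)$ lie in $[0,T]$, so
$$\mathcal L(\mathbf w^*)\le2\nu\,\rho[0,T]^2\le8\nu\rho_1^2.$$
Thus $h$ has loss at most $\rho_1^2/50$ with probability at least $2/3-o(1)$.

*Null case.* Let $\Gamma=\sigma((\mathbf u+\mathbf v)\cdot\mathbf x')-\sigma(\mathbf u\cdot\mathbf x')$, so that $\mathbf E\Gamma^2=\rho_1^2$. On a fresh sample, $b$ is independent of $(h,I,\mathbf x')$. Hence $|h(\mathbf x)-y|\ge|\Gamma|/2$ with conditional probability at least $1/2$. For a large enough constant $M$,
$$\mathbf E\min\{(h(\mathbf x)-y)^2,M\}\ge\tfrac12\,\mathbf E\min\{\Gamma^2/4,M\}\ge\rho_1^2/10.$$

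Estimating this truncated loss on $n$ fresh samples distinguishes the two cases with advantage $2/3-o(1)$, contradicting Assumption 4.3. ∎

### 4.3 Proof of Theorem 1.4

Part (a) is Theorem 3.3.

If $\mu(\mathcal G)=0$, Lemma 2.5 provides plateaus of every length. Theorems 4.1 and 4.4 then give (b).

For (c), we may assume $A\sqrt{2\mu}\le1/2$, since otherwise the bound follows from $C\ge1$. Some member of $\mathcal G$ is not $2\mu$-sharp. Lemma 2.5 lets us apply Theorem 4.1 with $K=1/(8A\sqrt{2\mu})$. ∎

The reductions let $W$ grow polynomially. For the ReLU, homogeneity allows $W=1$ after rescaling the labels and $\epsilon$.

## 5 Conclusion

For closed classes, intrinsic sharpness decides whether a neuron with a regular or bounded activation can be learned efficiently to within a constant factor.

Two questions remain. First, for convex activations we place the best proper factor between $\Omega(\mu^{-1/2})$ and $O(\mu^{-1})$, but do not determine it up to constants. Second, for arbitrary monotone Lipschitz activations, Theorem 3.3 shows that quadratic growth of the noise-free loss suffices, and Theorem 4.1 shows that linear growth is necessary for proper learning. We do not close this gap when the activation is neither regular nor bounded.

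## Appendix

**Organization.** Appendix A relates intrinsic sharpness to margins and gives examples. Appendix B compares our results with earlier ones. Appendix C contains the deferred proofs.

## A Remarks about Sharpness

The class of all $\mu$-sharp marginals is itself closed. Indeed, Definition 1.3 is linear in $P$, and replacing $\mathbf x$ by $\mathbf A\mathbf x$ amounts to replacing $\mathbf u,\mathbf v$ by $\mathbf A^\top\mathbf u,\mathbf A^\top\mathbf v$.

In this appendix we write $a=\mathbf u\cdot\mathbf x$, $b=\mathbf v\cdot\mathbf x$ and $\boldsymbol\Sigma=\mathbf E[\mathbf x\mathbf x^\top]$.

**Proposition A.1.** *For the ReLU, $\mu$-sharpness implies (1), and (1) implies $(\mu/2)$-sharpness.*

*Proof.* Assume $\mu>0$. Fatou's lemma gives $\liminf_{\tau\downarrow0}\rho[0,\tau]^2/\tau^2\ge\mathbf v^\top\mathbf M(\mathbf u)\mathbf v$, which proves the first claim.

For the second, $|\sigma(a+\tau b)-\sigma(a)|$ is at most $\tau|b|$ when $a>0$. When $a\le0$, it is at most $\tau|\sigma(a+b)-\sigma(a)|$ by convexity. Hence
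$$\rho[0,\tau]^2\le\tau^2\big(\mathbf v^\top\mathbf M(\mathbf u)\mathbf v+\rho[0,1]^2\big)\le(2\tau^2/\mu)\,\rho[0,1]^2.\qquad∎$$

**Proposition A.2 (Margins Imply Sharpness).** *Suppose $\sigma'\ge\beta>0$ on $(0,\infty)$ and $\mathbf M(\mathbf u)\succeq\lambda\boldsymbol\Sigma$ for a dense set of $\mathbf u$, where $\lambda\in(0,1]$. Then $P$ is $\lambda\beta^2/(4\alpha^2)$-sharp.*

*Proof.* We have $|\sigma(a+b)-\sigma(a)|\ge(\beta|b|/2)\,\mathbb 1\{a+b/2>0\}$. Thus $\rho[0,1]^2\ge(\lambda\beta^2/4)\,\mathbf v^\top\boldsymbol\Sigma\mathbf v$ when $\mathbf u+\mathbf v/2$ lies in the dense set, and by continuity for all $\mathbf u,\mathbf v$. On the other hand, $\rho[0,\tau]^2\le\alpha^2\tau^2\,\mathbf v^\top\boldsymbol\Sigma\mathbf v$. ∎

For example, every centrally symmetric marginal satisfies the hypothesis with $\lambda=1/2$.

The next example shows that the convex surrogate $\mathbf E\int_0^{\mathbf w\cdot\mathbf x}(\sigma(t)-y)\,dt$, introduced in [AHW95], could not replace ours in Theorem 1.4.

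**Proposition A.3 (Sharpness without a Margin).** *Let $\sigma$ be the ReLU. Let $\mathbf x\in\mathbb R^2$ equal $\mathbf e_1$ with probability $1/2$, and otherwise be uniform on the half circle $\{\|\mathbf x\|=1,\ x_1\le0\}$. This marginal is $\Omega(1)$-sharp, and $\mathbf M(\mathbf e_1)$ is singular. For every $C$, there are labels for which every minimizer of the convex surrogate on $\mathcal B(2)$ has loss greater than $C\cdot\mathrm{OPT}$.*

*Proof.* For $\mathbf u\ne\mathbf 0$, let $\theta(\mathbf u)\in[0,\pi]$ be its angle with $\mathbf e_1$. Up to a reflection of the second coordinate,
$$\mathbf v^\top\mathbf M(\mathbf u)\mathbf v=\frac{v_1^2}2\,\mathbb 1\{\theta(\mathbf u)<\pi/2\}+\frac1{2\pi}\int_0^{\theta(\mathbf u)}(v_2\cos\phi-v_1\sin\phi)^2\,d\phi=\Theta\big(v_1^2+\theta(\mathbf u)v_2^2\big).$$
In particular, $\mathbf M(\mathbf e_1)$ is singular.

*Sharpness.* We verify (1). It is trivial for $\mathbf u=\mathbf 0$. By continuity in $\mathbf v$, we may also assume that $\mathbf u_t=\mathbf u+t\mathbf v$ is nonzero for $t\in\{1/3,2/3\}$.

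For both of these $t$, we have $|\sigma(a+b)-\sigma(a)|\ge(|b|/3)\,\mathbb 1\{a+tb>0\}$. Hence $\rho[0,1]^2=\Omega(v_1^2+\theta^*v_2^2)$, where $\theta^*=\max_t\theta(\mathbf u_t)$. This proves (1) if $|v_1|\ge|v_2|$ or $\theta^*\ge1/12$.

Otherwise let $m=\max_t\|\mathbf u_t\|$. The second coordinates of both $\mathbf u_t$ have magnitude at most $\theta^*m$. So $\mathbf u$ has second coordinate of magnitude at most $3\theta^*m$, and $|v_1|\le|v_2|\le6\theta^*m\le m/2$. The first coordinate of $\mathbf u$ is then at least $m\cos\theta^*-m/3\ge m/2$. Thus $\theta(\mathbf u)\le6\theta^*$, and (1) follows.

*Failure of the convex surrogate.* Let $y=1$ at $\mathbf e_1$, let $y=\xi$ where $x_2>0$, and let $y=0$ elsewhere. Then $\mathrm{OPT}\le\mathcal L(\mathbf e_1)=\xi^2/4$.

Fix $C$ and let $\xi\to0$. If $\mathcal L(\mathbf w)\le C\xi^2$, then
$$\tfrac12(\sigma(w_1)-1)^2+\frac{\|\mathbf w\|^2}{2\pi}\int_0^{\theta(\mathbf w)}\sin^2\phi\,d\phi=\rho(\mathbf w,\mathbf e_1)^2=O(\xi^2).$$
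So $w_1=1+O(\xi)$ and $\theta(\mathbf w)=O(\xi^{2/3})$, and $\mathbf w$ lies in the interior of $\mathcal B(2)$. The derivative of the convex surrogate in direction $\mathbf e_2$ is
$$\mathbf E[(\sigma(\mathbf w\cdot\mathbf x)-y)x_2]=O(\theta(\mathbf w)^2)-\xi/(2\pi)<0.$$
Hence $\mathbf w$ is not a minimizer. ∎

**Remark A.4.** The order $1/\mu$ in Theorem 3.1 is optimal for stationary points of any surrogate $\mathbf E\,\psi(\mathbf w\cdot\mathbf x,y)$ with $\psi$ differentiable in its first argument. Take the ReLU in dimension one and $L\ge1$. Let $y\equiv1$, and let $x=-L$ with probability $1/(L+1)$ and $x=1$ otherwise. Proposition A.2 gives sharpness $1/(4(L+1))$. Since $\mathbf Ex=0$, the point $w=0$ is stationary, and $\mathcal L(0)=(L+1)\mathcal L(1)$.

## B Additional Comparison to Prior Work

**Comparison with [WZDD23, CLKD26].** These works assume tail bounds together with $\mathbf E[\mathbf x\mathbf x^\top\mathbb 1\{\mathbf w\cdot\mathbf x\ge\gamma\|\mathbf w\|\}]\succeq\lambda\mathbf I$. If this holds for all $\mathbf w$, as in [CLKD26] and in all the examples of [WZDD23], then Proposition A.2 gives sharpness.

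The assumption in [WZDD23] concerns only an optimal $\mathbf w^*$, so it depends on the labels. In that setting, their sharpness lemma and Cauchy–Schwarz give $\rho(\mathbf w,\mathbf w^*)=\Omega(\|\mathbf w-\mathbf w^*\|)$ on $\mathcal B(2\|\mathbf w^*\|)$. Since $\sigma$ is Lipschitz, the conclusion of Lemma 2.3 follows on the line from $\mathbf w$ to $\mathbf w^*$. So (4) holds on that ball for a suitable constant $\mu$.

Their sample complexity is polylogarithmic in $1/\epsilon$ for subexponential tails, whereas ours is polynomial.

**Comparison with [MR18, DKMR22].** These lower bounds choose their own hard marginals. Ours apply inside every closed class that is not sharp, and they give a quantitative bound inside sharp classes.

**Comparison with [DKTZ22, GV24, ZWDD25].** Under the standard Gaussian, constant factors are known for sigmoids, biased ReLUs and general monotone Lipschitz activations. The standard Gaussians do not form a closed class, so Theorem 1.4 does not recover these results.

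It does show that they cannot extend to finite mixtures of centered, possibly degenerate, Gaussians with arbitrarily many components. For the sigmoid this is immediate, because a bounded loss that is not identically zero cannot grow quadratically. For $\sigma(t)=[t-1]_+$, suppose $N(0,1)$ were $\mu$-sharp with $\mu>0$. Lemma 2.3 would give $\rho(0,(1+\sqrt\mu/2)w)\le2\rho(0,w)$ for all $w>0$. This is impossible, since $\rho(0,w)$ is positive and decays faster than every power of $w$ as $w\downarrow0$.

**Additional related work.** Constant factors for activations with slope bounded away from zero appear in [FCG20, GGKS23]. For such activations every marginal is sharp. Nonconvex surrogates whose stationary points are all approximately optimal were used for halfspaces in [DKTZ20]. Inequality (1) bounds a linearized increment by the true increment, and so resembles the tangential cone condition for nonlinear inverse problems [HNS95].

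## C Deferred Proofs

### C.1 Proof of Proposition 2.2

Write $J(t,r)=\sigma(t+r)-\sigma(t-r)$. If $\sigma$ is convex, then
$$J(t,\tau r)\le2(\sigma(t+\tau r)-\sigma(t))\le2\tau(\sigma(t+r)-\sigma(t))\le2\tau J(t,r).$$

In general, it suffices to find $c>0$ with $J(t,r)\ge c\,r\sigma'(t)$ for almost every $t$ and all $r>0$. Indeed, for $\tau\le1/2$ and almost every $t'\in[t-\tau r,t+\tau r]$, this gives $\sigma'(t')\le2J(t',r/2)/(cr)\le2J(t,r)/(cr)$. Integrating yields $J(t,\tau r)\le(4\tau/c)J(t,r)$. The case $\tau>1/2$ is trivial.

Choose $L\ge1$ and $\beta>0$ with $J(0,r)\ge\beta r$ for $r\ge L$. If $r\ge2(|t|+L)$, then
$$J(t,r)\ge J(0,r/2)\ge\beta r/2\ge\frac{\beta}{2\alpha}\,r\sigma'(t).$$

Now let $r<2(|t|+L)$. In each piece on which $\sigma$ is nonconstant, fix a compact interval $I_0$ of positive length on which $\sigma'\ge c_0>0$. For $t$ in that piece, let $H$ be the convex hull of $t$ and $I_0$. Since $\sigma'$ is monotone on the piece, we have $\sigma'\ge\min\{c_0,\sigma'(t)\}\ge(c_0/\alpha)\sigma'(t)$ on $H$.

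The interval $H$ contains $t$ and has length $\Omega_\sigma(|t|+L)=\Omega_\sigma(r)$. Integrating $\sigma'$ over $H\cap[t-r,t+r]$ gives the claim. ∎

### C.2 Finite Precision

**The algorithm.** For $s>0$, let $q_\pm=[\ell(t)-2\ell(t\pm s)]_+/s$. By monotonicity of $\sigma$, we have $g=\sup_sq_--\sup_sq_+$.

Put $r=\sigma(t)-y$ and $r'=\sigma(t\pm s)-y$. Where $q_\pm>0$, we have $|r'|<|r|/\sqrt2$ and $|r|\le|r'|+\alpha s$. Hence $|r|\le4\alpha s$ and $|r'|\le3\alpha s$. Differentiating shows that $q_\pm$ is $20\alpha$-Lipschitz in $y$, $20\alpha^2$-Lipschitz in $t$, and $28\alpha^2$-Lipschitz in $s$. So $g$ is Lipschitz. Since $q_\pm\le r^2/s$, a grid search computes $g$ to accuracy $\xi$ with $\mathrm{poly}(\alpha,|r|,1/\xi)$ evaluations of $\sigma$.

On examples with $\|\mathbf x\|\le B$, we may first clip $y$ to $[\sigma(-WB),\sigma(WB)]$, which ensures $|r|\le2\alpha WB$. Clipping does not increase $\mathcal L(\mathbf w^*)$, so the bound on $\rho_J$ in Theorem 3.3 is unaffected.

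An error of norm $\xi$ in an update adds $O(W\xi+\xi^2)$ to the recursion in that proof, so inverse polynomial accuracy suffices. Testing $\|\mathbf x\|\le B$ only approximately changes only constants.

**The reductions.** In both reductions, each coordinate of an example has the form $c_1a+c_2b$. Here $(a,b)$ is a pair of fixed linear functionals of $\mathbf x'\sim P$, and $c_1,c_2$ are rationals of polynomial size. The label is one of two fixed functions of $\mathbf x'$.

Except with negligible probability, all these numbers have integer parts of polynomial length. The bits read by the learner and its hypothesis then depend on $(a,b)$ only through the signs of affine functions with polynomial-size rational coefficients. The zero sets of all such functions divide the plane into cells, and each cell contains a rational point of polynomial size.

Replace $(a,b)$ by that point and truncate the labels. This gives a random string of polynomial length from which the learner's view can be simulated. Its law depends only on the input length.

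In Theorem 4.4, an averaging argument fixes these strings and all other coins without reducing the advantage. In Theorem 4.1, we repeat the one-sided test until its failure probability on $n$-bit inputs is below $2^{-n}$. A union bound then gives one choice of strings and coins that works for all such inputs.

### C.3 Proof of Lemma 4.2

We use Smooth Label Cover in the form of [BRS17, Theorem 2.1], which is due to [GRSW12]. An instance is a regular graph $(V,E)$ with a map $\pi_{ev}:[n]\to[k]$ for each edge $e$ and each endpoint $v$. A labeling $f:V\to[n]$ satisfies $e=(v,v')$ if $\pi_{ev}(f(v))=\pi_{ev'}(f(v'))$.

**Fact C.1.** *For all $\zeta,\gamma>0$ there are integers $n=n(\zeta,\gamma)$, $k=k(\zeta,\gamma)$ and $t=t(\zeta)$ for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.*

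1. *For every $v$ and all $i\ne j$, we have $\Pr_{e\ni v}[\pi_{ev}(i)=\pi_{ev}(j)]\le\gamma$.*
2. *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
3. *Any $\delta|V|$ vertices span at least $(\delta^2/2)|E|$ edges.*

**Construction.** Let $p=4/T'\le1/2$. A vector $\mathbf w$ has a coordinate $w_0$ and coordinates $w_v(i)$ for $v\in V$ and $i\in[n]$. For $F\subseteq[n]$, write $w_v(F)=\sum_{i\in F}w_v(i)$. Let $\boldsymbol\Pi$ be the orthogonal projection onto the subspace $H$ defined by
$$w_v([n])=w_0\ \text{ for all }v,\qquad w_v(\pi_{ev}^{-1}(j))=w_{v'}(\pi_{ev'}^{-1}(j))\ \text{ for all }e=(v,v')\text{ and }j\in[k].$$
The matrix $\boldsymbol\Pi$ is rational and computable in polynomial time.

Let $\mathbf z_0=\boldsymbol\Pi\mathbf e_0$ and $\mathbf z=T'\,\boldsymbol\Pi\sum_{i\in F}\mathbf e_{v,i}$. Here $v$ is uniform, and $F$ contains each label independently with probability $p$. Since $n$ is a constant, this distribution has polynomial support.

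**Completeness.** Given a satisfying labeling $f$, take $w_0^*=1$ and $w_v^*(i)=\mathbb 1\{i=f(v)\}$. This vector lies in $H$ and meets the YES conditions.

**Soundness.** Suppose $\mathbf w$ is feasible, and replace it by $\boldsymbol\Pi\mathbf w/(\mathbf z_0\cdot\mathbf w)$. Now $\mathbf w\in H$, $w_0=1$, and $\Pr_{v,F}[|w_v(F)|\ge p/2]<1/100$. Call $v$ *good* if $\Pr_F[|w_v(F)|\ge p/2]<1/50$. At least half of the vertices are good.

**Claim C.2.** *Let $v$ be good. (i) Some $i$ has $|w_v(i)|>p$. (ii) For each $\beta>0$, at most $N(\beta)$ labels have $|w_v(i)|\ge\beta$, where $N(\beta)$ depends only on $p$ and $\beta$.*

*Proof.* (i) Suppose not. The variable $X=w_v(F)$ has mean $p$; let $s^2$ be its variance. Then $X-p$ is a sum of independent centered terms bounded by $p$, so $\mathbf E(X-p)^4\le3s^4+p^2s^2$. Hence
$$\mathbf EX^4\le8(p^4+3s^4+p^2s^2)\le24(\mathbf EX^2)^2.$$
Since $\mathbf EX^2\ge p^2$, the Paley–Zygmund inequality gives $\Pr[|X|\ge p/2]\ge(3/4)^2/24>1/50$, a contradiction.

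(ii) Sample $F$ by selecting each label with probability $2p$ and then keeping each selected label with probability $1/2$. Suppose $J\ge1$ selected labels have $|w_v(i)|\ge\beta$. By the Littlewood–Offord inequality [Erd45], $X$ then lies in any given half-open interval of length $\beta$ with conditional probability at most $J^{-1/2}$. Therefore
$$\Pr[|X|<p/2]\le\mathbf E\min\{1,\lceil p/\beta\rceil J^{-1/2}\}.$$
The right side tends to $0$ as the number of labels with $|w_v(i)|\ge\beta$ grows. The left side exceeds $49/50$. ∎

We finish with the decoding of [GRSW12, BRS17]. Choose, in this order,
$$\zeta=\frac1{16N(p/2)^2},\qquad t=t(\zeta),\qquad\gamma=\frac1{16N(p/(4t))^2}.$$
For each good $v$, let
$$L_v=\{i:|w_v(i)|\ge p/2\},\qquad L'_v=\{i:|w_v(i)|\ge p/(4t)\}.$$

By property 3, at least $|E|/8$ edges join good vertices. By property 1, at most $\gamma N(p/(4t))^2|E|=|E|/16$ edges have a good endpoint $v$ at which $\pi_{ev}$ is not injective on $L_v'$. Let $e=(v,v')$ be one of the remaining edges between good vertices, of which there are at least $|E|/16$.

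Take $i$ with $|w_v(i)|>p$, and put $j=\pi_{ev}(i)$. No other label in the fiber $\pi_{ev}^{-1}(j)$ belongs to $L'_v$, so $|w_v(\pi_{ev}^{-1}(j))|\ge3p/4$. Since $\mathbf w\in H$, the same bound holds for $w_{v'}(\pi_{ev'}^{-1}(j))$.

That fiber contains at most one label from $L'_{v'}$, and its other labels contribute at most $p/4$ in total. Hence it contains a label from $L_{v'}$.

Giving each good vertex a uniformly random label from $L_v$ therefore satisfies at least $|E|/(16N(p/2)^2)=\zeta|E|$ edges in expectation. So a NO instance of Fact C.1 admits no feasible $\mathbf w$. ∎
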